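\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\blkdiag}{\mathrm{blkdiag}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\title{\LARGE\bf Integrator Reachability and Its Semidefinite Limits:\\ Polytopic Inputs, Reach Tubes, and State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper investigates which sets in integrator reachability can be described exactly by linear matrix inequalities with auxiliary variables. For a full dimensional polytopic input set, we show that the fixed time reach set from a point is second order cone representable if and only if every relative degree is at most three. In that case we also give an exact semidefinite description of size polynomial in the number of vertices. We then prove that the convex hull of the reach tube, although semialgebraic, need not be a spectrahedral shadow. With a single bounded input, this happens in dimension eight for an explicit initial state and every horizon, and in dimension thirteen or more for generic initial states and all short horizons. For a two input integrator with relative degrees seven and three, one halfspace state constraint likewise rules out a semidefinite description of the fixed time reach set.
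\end{abstract}

\section{Introduction}\label{sec:intro}
Reach sets enter verification and planning as constraints of optimization problems. The most useful description of such a set is therefore a finite list of conic constraints, with no time grid and no approximation error. Haddad and Halder \cite{HH23,HH22} showed that the integrator reach set with box-valued input is a semialgebraic zonoid, computed its boundary and volume, and asked whether it is a \emph{spectrahedral shadow}, i.e., a projection of the solution set of a linear matrix inequality (LMI). For other input sets they gave the support function and an outer bound. The follow-up \cite{HKH23} treats single input linear systems.

Applications depart from this setting in three common ways: the inputs are coupled, safety is required over a whole time interval, or the states are constrained. We address the following questions.
\begin{itemize}
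\item[\textbf{Q1.}] Which exact conic descriptions are available when the inputs are coupled through a polytope (Sec. \ref{sec:polytope})?
\item[\textbf{Q2.}] What can prevent an exact description from existing (Sec. \ref{sec:obstruction})?
\item[\textbf{Q3.}] Does this happen for reach tubes, or under state constraints (Sec. \ref{sec:tubes})?
\end{itemize}

We consider the integrator with $m$ inputs, relative degrees $r_1,\ldots,r_m$, and $d=r_1+\cdots+r_m$ states:
\begin{align}
\dot{\bm x}=\bm A\bm x+\bm B\bm u,\qquad \bm x(0)=\bm x_0,\qquad \bm u(\cdot)\in\mathcal U\subset\mathbb R^m.
\label{dyn}
\end{align}
Here $\bm A=\blkdiag(\bm A_1,\ldots,\bm A_m)$ and $\bm B=\blkdiag(\bm b_1,\ldots,\bm b_m)$, where $\bm A_j$ is the $r_j\times r_j$ upper shift matrix and $\bm b_j$ is the last basis vector of $\mathbb R^{r_j}$. The subvectors of $\bm x$ and $\bm x_0$ are $\bm x_j,\bm x_{j0}\in\mathbb R^{r_j}$. The set $\mathcal U$ is compact convex, and $[\alpha_j,\beta_j]$ is the range of its $j$th coordinate. Let $\mathcal R(\tau)$ be the set of states reached at time $\tau$ by measurable inputs. For $t>0$, the convex hull of the reach tube is
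\begin{align}
\mathcal T(t):=\conv\bigcup_{0\le\tau\le t}\mathcal R(\tau).
\label{tube}
\end{align}
A linear safety specification holds throughout $[0,t]$ exactly when it holds on $\mathcal T(t)$. Support function methods begin by over-approximating this set \cite{LG10}.

For relative degrees at most three, which covers velocity, acceleration and jerk inputs, we describe $\mathcal R(t)$ exactly for every polytope $\mathcal U$ (Theorems \ref{thm:soc} and \ref{thm:lmi}). For second order cones, the threshold three is sharp (Theorem \ref{thm:block}). In contrast, we exhibit integrators of higher relative degree for which $\mathcal T(t)$, or the reach set under one state constraint, has no semidefinite description of any size (Theorems \ref{thm:tube} and \ref{thm:state}). We do not decide whether the unconstrained set $\mathcal R(t)$ is a spectrahedral shadow when some relative degree exceeds three. For that set we prove only restrictions on the possible descriptions (Theorems \ref{thm:block} and \ref{thm:poly}).

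The single input reach set is the object of the classical Markov moment problem \cite{KN77}. Our reduction of coupled inputs to a single input has a known analogue for two moments, namely Blackwell's comparison of dichotomies \cite{Bl53}; see also \cite{Qu93}. For general three dimensional vector measures that reduction fails \cite{BR14}. It holds here because the parabola is a convex plane curve, and the decomposition behind it is an elementary counterpart of Thurston's decomposition along laminations \cite{Th86}. The LMI of Theorem \ref{thm:lmi} is built in the manner of flag algebras \cite{Ra07}.

Helton and Nie \cite{HN09} conjectured that every convex semialgebraic set is a spectrahedral shadow. Scheiderer confirmed this for closed convex hulls of curves \cite{Sc18a} and refuted it in general \cite{Sc18b}, by examining leading forms at a generic smooth point; see also \cite{Fa21}. We adapt his method to points where two event times collide. There a lift may involve fractional powers of their difference, so we need a polynomial that remains outside the sums of squares after any such substitution. Bodirsky, Kummer and Thom \cite{BKT22} used this kind of stability for the copositive cone. Lower bounds on LMI block size go back to \cite{Fa19,Av19}.

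The paper is organized as follows. Sec. \ref{sec:prelim} collects the background. Sec. \ref{sec:polytope}--\ref{sec:tubes} answer Q1--Q3, and Sec. \ref{sec:epilogue} concludes. The proofs of all numbered results are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $[n]:=\{1,\ldots,n\}$ and $f_+:=\max\{f,0\}$.

\subsubsection{Endpoints}\label{sec:endpoints}
In terms of the reversed input $\tilde{\bm u}(s):=\bm u(\tau-s)$, the solution of \eqref{dyn} is
\begin{align}
\bm x(\tau)=e^{\tau\bm A}\bm x_0+\int_0^\tau e^{s\bm A}\bm B\tilde{\bm u}(s)\dd s
=\bm x_0+\int_0^\tau e^{s\bm A}\big(\bm A\bm x_0+\bm B\tilde{\bm u}(s)\big)\dd s.
\label{endpoint}
\end{align}
Put $\bm\xi_j(s):=e^{s\bm A_j}\bm b_j$. The functions $\langle\bm y_j,\bm\xi_j(s)\rangle$ are exactly the polynomials of degree less than $r_j$. The set $\mathcal R(\tau)$ is compact convex, and a linear functional is maximized over it by maximizing the integrand pointwise.

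If $\mathcal U$ is a polytope, the maximizing input can be taken vertex-valued, with a number of switches bounded in terms of $\mathcal U$ and $d$. Hence $\mathcal R(t)$ and $\mathcal T(t)$ are convex hulls of finitely many polynomial images of simplices. By the theorems of Carath\'eodory and Tarski--Seidenberg, both are then compact and semialgebraic.

\subsubsection{Spectrahedral shadows}
A set $\mathcal K$ is a spectrahedral shadow if
\begin{align}
\mathcal K=\{\bm x\mid \text{there is $\bm v$ such that }\bm L_i(\bm x,\bm v)\succeq0\text{ for all }i\}
\label{shadow}
\end{align}
for finitely many affine symmetric matrix functions $\bm L_i$, called the \emph{blocks}. We call such a $\bm v$ a \emph{lift} of $\bm x$. This class is closed under affine images, conic hulls, closures and duality \cite{NP23}. A set is \emph{second order cone representable} if and only if it has a description \eqref{shadow} with blocks of size at most two \cite{BN01,Fa19}.

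\subsubsection{Dual certificates}
If an affine function $\ell$ is nonnegative on the nonempty set \eqref{shadow}, then there are $c\ge0$ and $\bm Q_i\succeq0$ such that
\begin{align}
\ell(\bm x)=c+\sum_i\tr\big(\bm Q_i\bm L_i(\bm x,\bm v)\big)\quad\text{for all feasible }(\bm x,\bm v);
\label{cert}
\end{align}
cf. \cite{GPT13}. Indeed, restrict to the affine hull of the feasible set, and compress each block to its range at a relative interior point. The resulting LMI defines the same set and is strictly feasible, so semidefinite duality applies. If $\bm L_i=\bm\Xi_i\bm\Xi_i^\top$, the $i$th summand in \eqref{cert} is the sum of the squared entries of $\bm Q_i^{1/2}\bm\Xi_i$.

\subsubsection{Semialgebraic functions}\label{sec:puiseux}
Along a semialgebraic family of points of $\mathcal K$, the lift can be chosen semialgebraically. A semialgebraic function of one variable is analytic outside a finite set \cite{BCR98}.

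We also use Puiseux's theorem with a parameter \cite{Pa84}. Let $f(a,h)$ be semialgebraic on $J\times(0,h_0)$, where $J$ is an open interval. Then there is an integer $N\ge1$ with the following property. For all but finitely many $a_0\in J$, the function $f(a,\eta^N)$ equals, for $(a,\eta)$ near $(a_0,0)$ with $\eta>0$, a convergent power series in $(a-a_0,\eta)$ divided by a power of $\eta$.

\section{Polytopic Input Uncertainty}\label{sec:polytope}
Let $\mathcal U=\conv\{\bm u_1,\ldots,\bm u_n\}$. Every reversed input has the form $\sum_iw_i(s)\bm u_i$, where the \emph{weights} $w_i\ge0$ are measurable and sum to one. If all $r_j\le3$, then $\bm A^3=\bm0$, and \eqref{endpoint} becomes
\begin{align}
\bm x(t)=e^{t\bm A}\bm x_0+\sum_{i=1}^n\Big(z_i^{(0)}\bm B+z_i^{(1)}\bm A\bm B+\tfrac12z_i^{(2)}\bm A^2\bm B\Big)\bm u_i,
\label{image}
\end{align}
where
\begin{align}
\bm z_i=\big(z_i^{(0)},z_i^{(1)},z_i^{(2)}\big):=\int_0^t(1,s,s^2)\,w_i(s)\dd s.
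\label{moments}
\end{align}
The difficulty is that the $n$ vertices compete for the same instants of time.

\subsection{Reduction to a Single Input}
Let $\bm\zeta:=(t,t^2/2,t^3/3)$, and let $\bm z_I:=\sum_{i\in I}\bm z_i$ for $I\subseteq[n]$. For a polynomial $p$ of degree at most two, $\langle p,\bm z\rangle$ is obtained by replacing each $s^k$ in $p$ by $z^{(k)}$. Define $\chi_{c,l}(s):=(s-c)^2-l^2/4$ and
\begin{align}
\mathcal Q:=\left\{\bm z\in\mathbb R^3\ \middle|\ \begin{pmatrix}z^{(0)}&z^{(1)}\\ z^{(1)}&z^{(2)}-(z^{(0)})^3/12\end{pmatrix}\succeq0\right\}.
\label{Q}
\end{align}
The next result says that it suffices to test each group of vertices against its complement.

\begin{proposition}\label{prop:hall}
For $\bm z_1,\ldots,\bm z_n\in\mathbb R^3$ with sum $\bm\zeta$, the following are equivalent.
\begin{itemize}
\item[(i)] There are weights for which \eqref{moments} holds.
\item[(ii)] $\bm z_I\in\mathcal Q$ for all $I\subseteq[n]$.
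\item[(iii)] $\langle\chi_{c,l},\bm z_I\rangle+l^3/6\ge0$ for all $I\subseteq[n]$, $c\in\mathbb R$ and $l\ge0$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:soc}
(\textbf{Second order cone description}) Let $\mathcal U=\conv\{\bm u_1,\ldots,\bm u_n\}$, and let $r_j\le3$ for all $j$. Then $\mathcal R(t)$ is the set of points \eqref{image} with $\sum_i\bm z_i=\bm\zeta$ and $\bm z_I\in\mathcal Q$ for all $I\subseteq[n]$. Apart from linear equations, this description uses at most $3\cdot2^n$ blocks of size two.
\end{theorem}

To illustrate, take $r_1=r_2=3$, $\bm x_0=\bm0$, and the triangle
\begin{align}
\mathcal U=\conv\{(0,0),(0,1),(1,0)\}.
\label{triangle}
\end{align}
Let $\mathcal M\subset\mathbb R^3$ be the reach set of one triple integrator with input in $[0,1]$, the almond-shaped body of \cite{HH23}. Proposition \ref{prop:hall}, used with $n=2$ and $n=3$, gives
\[
\mathcal R(t)=\{(\bm x_1,\bm x_2)\mid \bm x_1\in\mathcal M,\ \bm x_2\in\mathcal M,\ \bm x_1+\bm x_2\in\mathcal M\}.
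\]
The first two conditions are the box over-approximation of \cite{HH23}. The third removes all of its conservatism.

\subsection{An LMI of Polynomial Size}
The exponentially many constraints can be avoided by lifting to the iterated integrals
\begin{align}
\sigma_{ijk}=\int_{0<s<s'<s''<t}w_i(s)w_j(s')w_k(s'')\dd s\dd s'\dd s''.
\label{sigma}
\end{align}
For an arbitrary array $\bm\sigma\in\mathbb R^{n\times n\times n}$ and $j\in[n]$, define the symmetric $2n\times2n$ matrix
\begin{align}
\bm M_j(\bm\sigma):=\begin{pmatrix}[\sigma_{ikj}+\sigma_{kij}]_{i,k}&[\sigma_{ijk}]_{i,k}\\ [\sigma_{kji}]_{i,k}&[\sigma_{jik}+\sigma_{jki}]_{i,k}\end{pmatrix}.
\end{align}
Let $\bm f_0\in\mathbb R^{2n}$ have all entries $1/t$, and let $\bm f_1$ consist of $n$ ones followed by $n$ zeros. Put
\[
\bm z_j(\bm\sigma):=\big(\bm f_0^\top\bm M_j\bm f_0,\ \bm f_0^\top\bm M_j\bm f_1,\ \bm f_1^\top\bm M_j\bm f_1\big).
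\]

\begin{theorem}\label{thm:lmi}
(\textbf{Polynomial size description}) Under the hypotheses of Theorem \ref{thm:soc}, $\mathcal R(t)$ is the set of points \eqref{image} with $\bm z_i=\bm z_i(\bm\sigma)$, where
\begin{align}
\sigma_{ijk}\ge0\ \ (i,j,k\in[n]),\qquad \sum_{i,j,k}\sigma_{ijk}=t^3/6,\qquad \bm M_j(\bm\sigma)\succeq0\ \ (j\in[n]).
\label{lmi}
\end{align}
\end{theorem}

Thus $n^3$ nonnegative variables and $n$ blocks of size $2n$ suffice, for every horizon. For instance, the constraint $\|\bm u\|_1\le1$ has $n=2m$.

\subsection{Beyond Relative Degree Three}
\begin{theorem}\label{thm:block}
Let $\mathcal U$ be compact convex, and let $\alpha_j<\beta_j$. Then every description \eqref{shadow} of $\mathcal R(t)$ has a block of size at least $\lfloor r_j/2\rfloor+1$. Consequently, for a full dimensional polytope $\mathcal U$, the set $\mathcal R(t)$ is second order cone representable if and only if $\max_jr_j\le3$.
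\end{theorem}

\section{An Obstruction at Colliding Event Times}\label{sec:obstruction}
Consider endpoints that depend on two ordered times $a-h\le a$. We magnify the region where both times are close to a point $a_0$. A semidefinite description forces a sum of squares structure on the limit.

\begin{proposition}\label{prop:limit}
Let $\mathcal K$ be given by \eqref{shadow}. Let $\bm\phi(a,h)$ be a polynomial map that sends $J\times(0,h_0)$ into $\mathcal K$, where $J$ is an open interval. Then there are $a_0\in J$ and an integer $N\ge1$ with the following property. If the affine functions $\ell_\varepsilon$ are nonnegative on $\mathcal K$, and
\begin{align}
\lim_{\varepsilon\downarrow0}\ell_\varepsilon\big(\bm\phi(a_0+\varepsilon x,\varepsilon h)\big)=F(x,h)\qquad(x\in\mathbb R,\ h>0)
\label{limit}
\end{align}
for a polynomial $F$, then $F$ is a sum of squares of polynomials in $x$ and $h^{1/N}$. If $\bm\phi$ has a lift that is polynomial in $(a,h)$, one can take $N=2$.
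\end{proposition}

Fractional powers of the gap $h$ may occur, but those of the position $x$ may not. The polynomials below exploit this asymmetry. Let
\begin{align}
C(x):=(x+1)(x+2)(x+3),\qquad F_*(x,h):=C(x)^2-2hx+h^2.
\label{Fstar}
\end{align}
Since $C(x)^2\ge x_+^2$, we have $F_*\ge0$ for $h\ge0$.

\begin{proposition}\label{prop:nonsos}
For no $N\ge1$ is $F_*$ a sum of squares of polynomials in $x$ and $h^{1/N}$. Moreover, $(x+1)^6-2hx+h^2$ is not a sum of squares of polynomials in $x$ and $h^{1/2}$.
\end{proposition}

The second assertion shows that the method of Theorem \ref{thm:lmi} does not extend to all relative degrees.

\begin{theorem}\label{thm:poly}
Let $m=2$, $r_1\ge6$, $r_2\ge2$, and let $\mathcal U$ be the triangle \eqref{triangle}. Consider the reversed inputs that take the values $(0,0)$, $(0,1)$, $(1,0)$ in this order. There is no description \eqref{shadow} of $\mathcal R(t)$ in which their endpoints have a lift that is polynomial in the two switching times.
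\end{theorem}

In particular, for these systems no LMI is exact if its lift consists of finitely many iterated integrals of the input, whatever their order.

\section{Reach Tubes and State Constraints}\label{sec:tubes}
The polynomial $F_*$ vanishes at three points of the line $h=0$. To realize it in \eqref{limit}, one linear functional must be nearly maximized at three different positions of an event. A free final time allows this, and so does a state constraint.

\subsection{The Convexified Reach Tube}
\begin{theorem}\label{thm:tube}
(\textbf{Reach tubes}) Let $\mathcal U$ be compact convex, and fix $j$ with $\alpha_j<\beta_j$.
\begin{itemize}
\item[(a)] Suppose that $r_j\ge8$, $\beta_j\ge0$, and $\bm x_{j0}=c\bm A_j\bm b_j$ with $c>0$. Then, for every $t>0$, the set $\mathcal T(t)$ is not a spectrahedral shadow.
\item[(b)] Suppose that the thirteen vectors
\begin{align}
\bm A_j^k\bm b_j\ \ (0\le k\le6),\qquad \bm A_j^k\bm x_{j0}\ \ (1\le k\le6)
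\label{rank}
\end{align}
are linearly independent. Then there is $t_0>0$, depending on the data, such that $\mathcal T(t)$ is not a spectrahedral shadow for $0<t\le t_0$. When $r_j\ge13$, the independence holds for all $\bm x_0$ outside a proper algebraic subset.
\end{itemize}
\end{theorem}

For example, consider the scalar system $q^{(8)}=u$ with $|u|\le1$. Start from $q^{(6)}(0)=1$, with the other seven states zero. For every horizon, the convex hull of its reach tube is a compact convex semialgebraic subset of $\mathbb R^8$ with no semidefinite description.

\begin{remark}
The valid linear safety specifications on $[0,t]$ form the convex cone
\[
\{(\bm y,c)\mid\langle\bm y,\bm x\rangle\le c\text{ for all }\bm x\in\mathcal T(t)\}.
\]
By duality, this cone is not a spectrahedral shadow in the cases of Theorem \ref{thm:tube}. Hence any sound LMI test of fixed size that is jointly affine in $(\bm y,c)$ and its auxiliary variables must reject some valid specification.
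\end{remark}

\subsection{One State Constraint}
Let $\bm x_j(r_j)$ denote the last component of the subvector $\bm x_j$.

\begin{theorem}\label{thm:state}
(\textbf{State constraint}) Let $m=2$, $r_1\ge7$, $r_2\ge3$, $\mathcal U=[-1,1]^2$ and $\bm x_0=\bm0$. Let $\mathcal R_{\mathrm c}(t)$ be the convex set of states reached at time $t$ by trajectories that satisfy $\bm x_1(r_1)\ge\bm x_2(r_2)$ throughout $[0,t]$. Then, for every $t>0$, the set $\mathcal R_{\mathrm c}(t)$ is not a spectrahedral shadow.
\end{theorem}

\subsection{Summary of Taxonomy}
Table \ref{tab} collects the results. All sets in it start from a single initial state.

\begin{table}[h]
\centering
\caption{Exact descriptions of integrator reachability sets.}\label{tab}
\begin{tabular}{lll}
\hline
Set & Hypotheses & Conclusion\\
\hline
$\mathcal R(t)$ & polytope, all $r_j\le3$ & second order cones; LMI of polynomial size\\
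$\mathcal R(t)$ & full dimensional $\mathcal U$, some $r_j\ge4$ & no second order cone description\\
$\mathcal R(t)$ & triangle \eqref{triangle}, $r_1\ge6$, $r_2\ge2$ & no lift polynomial in the switching times\\
$\mathcal T(t)$ & Theorem \ref{thm:tube}(a) or (b) & not a spectrahedral shadow\\
$\mathcal R_{\mathrm c}(t)$ & Theorem \ref{thm:state} & not a spectrahedral shadow\\
\hline
\end{tabular}
\end{table}

\section{Epilogue}\label{sec:epilogue}
\subsubsection*{Recap}
Up to relative degree three, coupling the inputs through a polytope costs no exactness (Sec. \ref{sec:polytope}). The resulting conic programs supply ground truth for over-approximation algorithms beyond box-valued inputs. For higher relative degrees, we gave convexified reach tubes and state constrained reach sets that no semidefinite program describes exactly (Sec. \ref{sec:tubes}). Both failures come from the same bivariate polynomial \eqref{Fstar}.

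\subsubsection*{What Next}
Theorem \ref{thm:poly} leaves room for a description of $\mathcal R(t)$, for general polytopes and relative degrees, that uses fractional powers of the dwell times. We have neither constructed nor excluded one. We also do not know whether the relative degrees in Theorems \ref{thm:poly}--\ref{thm:state} are the smallest possible.

\appendix

\subsection{Proof of Proposition \ref{prop:hall}}
We begin with two identities. Let $0\le w\le1$ be measurable, and put
\[
\bm z:=\int_0^t(1,s,s^2)w\dd s,\qquad \lambda(s):=\int_0^sw,\qquad \rho(s):=\int_s^tw,\qquad \theta:=\frac{\lambda-\rho}{2}.
\]
Then $\theta'=w$, and $\theta$ runs from $-z^{(0)}/2$ to $z^{(0)}/2$. Hence $\int_0^t w\theta^2=(z^{(0)})^3/12$. Also $2w\theta=-(\lambda\rho)'$, and $\lambda\rho$ vanishes at both endpoints. Write $s-c=(s-c-\theta)+\theta$, expand the square, and integrate the cross term by parts. This gives
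\begin{align}
\langle(s-c)^2,\bm z\rangle-\frac{(z^{(0)})^3}{12}=\int_0^tw\,(s-c-\theta)^2\dd s+\int_0^t(1-w)\lambda\rho\dd s.
\label{id1}
\end{align}
Next, for every $\bm z\in\mathbb R^3$, direct expansion gives
\begin{align}
\langle\chi_{c,l},\bm z\rangle+\frac{l^3}6=\Big[\langle(s-c)^2,\bm z\rangle-\frac{(z^{(0)})^3}{12}\Big]+\frac{(z^{(0)}-l)^2(z^{(0)}+2l)}{12}.
\label{id2}
\end{align}
We have $\bm z\in\mathcal Q$ exactly when the bracket is nonnegative for all $c$, and then $z^{(0)}\ge0$. So \eqref{id1}, applied to $w=\sum_{i\in I}w_i$, shows that (i) implies (ii). By \eqref{id2}, (ii) implies (iii).

Now assume (iii). The tuples \eqref{moments} form a compact convex set with support function $\int_0^t\max_ip_i$. It therefore suffices to prove, for all polynomials $p_i$ of degree at most two, that
\begin{align}
\sum_i\langle p_i,\bm z_i\rangle\le\int_0^t\max_ip_i(s)\dd s.
\label{goal}
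\end{align}
We proceed in three steps.

\noindent\underline{Step 1:} We claim that every $q$ of degree at most two satisfies
\begin{align}
\langle q,\bm z_I\rangle\le\int_0^tq_+\dd s\qquad\text{for all }I\subseteq[n].
\label{two}
\end{align}
Let $\chi=\chi_{c,l}$ have both roots in $[0,t]$, so that $\int_0^t(-\chi)_+=l^3/6$. For $q=-\chi$, the claim is (iii). For $q=\chi$, it is (iii) for the complement of $I$, because $\sum_i\bm z_i=\bm\zeta$.

Inequality \eqref{two} is preserved under nonnegative combinations of polynomials that never have opposite signs on $[0,t]$. Every $q$ is such a combination of the polynomials $\pm\chi$ just treated. This is clear if $q$ changes sign twice. If it changes sign once, at $a$, then $\pm q$ is a nonnegative combination of $(s-a)s$ and $(s-a)(t-s)$. If it does not change sign, then $\pm q$ is a nonnegative combination of $s(t-s)$ and squares $(s-a)^2$ with $a\in[0,t]$. This proves \eqref{two}. In particular, $\langle q,\bm z_i\rangle\le0$ whenever $q\le0$ on $[0,t]$.

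\noindent\underline{Step 2:} Identify polynomials of degree at most two with affine functions on the plane, evaluated along the arc $\bm\gamma(s):=(s,s^2)$. Then $\omega:=\max_ip_i$ is a Lipschitz function on the plane. For an integer $K\ge1$, put $s_k:=kt/K$ and
\[
\bm\pi_k:=\Big(\frac{s_k+s_{k+1}}2,\ s_ks_{k+1}\Big),\qquad -1\le k\le K.
\]
These points lie on a vertical translate of the parabola, so they are the vertices of a convex polygon $\Pi$. The arc over $[s_k,s_{k+1}]$ lies in the triangle formed by its endpoints and the intersection $\bm\pi_k$ of its end tangents. Since $\bm\gamma(s_k)=(\bm\pi_{k-1}+\bm\pi_k)/2$, this arc lies in $\conv\{\bm\pi_{k-1},\bm\pi_k,\bm\pi_{k+1}\}$.

Let $\widehat\omega$ be the largest convex function on $\Pi$ that agrees with $\omega$ at the vertices. By the preceding inclusion and the Lipschitz property,
\begin{align}
p_i\le\widehat\omega\ \text{ on }\Pi,\qquad \widehat\omega\circ\bm\gamma\le\omega\circ\bm\gamma+O(1/K)\ \text{ on }[0,t].
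\label{env}
\end{align}
The function $\widehat\omega$ is piecewise affine, and its cells have their vertices among the $\bm\pi_k$. Its creases are therefore noncrossing diagonals of $\Pi$, each running from boundary to boundary. For a crease $e$, let $q_e$ be the difference of the two adjacent affine pieces. Subtracting $(q_e)_+$ removes this crease and creates no other. Hence, for an affine function $q_0$,
\begin{align}
\widehat\omega=q_0+\sum_e(q_e)_+\quad\text{on }\Pi.
\label{ridge}
\end{align}

\noindent\underline{Step 3:} By \eqref{env} and \eqref{ridge}, for each $i$,
\[
\min_{\Pi}\ \max_{0\le\vartheta_e\le1}\Big(q_0+\sum_e\vartheta_eq_e-p_i\Big)\ge0.
\]
The minimax theorem gives constants $\vartheta_{ie}\in[0,1]$ such that $p_i\le q_0+\sum_e\vartheta_{ie}q_e$ on $\Pi$, and hence on the arc. Using Step 1,
\begin{align*}
\sum_i\langle p_i,\bm z_i\rangle
&\le\langle q_0,\bm\zeta\rangle+\sum_e\sum_i\vartheta_{ie}\langle q_e,\bm z_i\rangle\\
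&\le\langle q_0,\bm\zeta\rangle+\sum_e\max_I\langle q_e,\bm z_I\rangle
\le\int_0^t\widehat\omega(\bm\gamma(s))\dd s.
\end{align*}
Letting $K\to\infty$ in \eqref{env} proves \eqref{goal}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:soc}}
The description follows from \eqref{image} and Proposition \ref{prop:hall}. Furthermore, $\bm z\in\mathcal Q$ if and only if there are $v_1,v_2$ with
\[
\begin{pmatrix}1&z^{(0)}\\ z^{(0)}&v_1\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}z^{(0)}&v_1\\ v_1&v_2\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}z^{(0)}&z^{(1)}\\ z^{(1)}&z^{(2)}-v_2/12\end{pmatrix}\succeq0.
\]
Indeed, the first two conditions can be met by some $v_1$ exactly when $z^{(0)}\ge0$ and $v_2\ge(z^{(0)})^3$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lmi}}
Given weights, let $\bm g(s)\in\mathbb R^{2n}$ list first the $n$ integrals $\int_0^sw_i$ and then the $n$ integrals $\int_s^tw_i$. Then $\bm f_0^\top\bm g=1$ and $\bm f_1^\top\bm g=s$. For the array \eqref{sigma}, Fubini's theorem gives
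\[
\bm M_j(\bm\sigma)=\int_0^tw_j\,\bm g\bm g^\top\dd s.
\]
So this array satisfies \eqref{lmi}, and $\bm z_j(\bm\sigma)$ equals \eqref{moments}. This proves one inclusion.

For the converse, fix $I$, $c$ and $l\ge0$, and take $w=\sum_{i\in I}w_i$ in \eqref{id1} and \eqref{id2}. There are vectors $\bm f_2,\bm f_3$, depending only on $I,c,l,t$, such that
\[
s-c-\theta(s)=\bm f_2^\top\bm g(s),\qquad z_I^{(0)}-l=\bm f_3^\top\bm g(s).
\]
The two identities then combine to
\begin{align}
\langle\chi_{c,l},\bm z_I(\bm\sigma)\rangle+\frac{l^3}6
=\sum_{j\in I}\Big(\bm f_2^\top\bm M_j\bm f_2+\frac{\bm f_3^\top\bm M_j\bm f_3}{12}\Big)
+\frac l{6t}\sum_{j=1}^n\bm f_3^\top\bm M_j\bm f_3
+\sum_{\substack{i,k\in I\\ j\notin I}}\sigma_{ijk}.
\label{flag}
\end{align}
Both \eqref{flag} and $\sum_j\bm z_j(\bm\sigma)=\bm\zeta$ are affine equations in $\bm\sigma$, valid for all arrays \eqref{sigma}.

These arrays span $\mathbb R^{n\times n\times n}$ linearly. To see this, use the vertices $i,j,k$, not necessarily distinct, on consecutive intervals with lengths $l_1+l_2+l_3=t$. The array is a homogeneous cubic in the lengths, and its coefficient of $l_1l_2l_3$ is the unit array with index $ijk$. A linear functional that vanishes on all arrays \eqref{sigma} annihilates this cubic, and hence that unit array.

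It follows that the arrays \eqref{sigma} affinely span the hyperplane $\sum\sigma_{ijk}=t^3/6$, so both affine equations hold on the whole hyperplane. Under \eqref{lmi}, the right side of \eqref{flag} is nonnegative. Condition (iii) of Proposition \ref{prop:hall} holds, and the converse follows.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:block}}
Let $k:=\lfloor r_j/2\rfloor$. We may assume $k\ge1$. Suppose that all blocks have size at most $k$. Fix two points of $\mathcal U$ with $j$th coordinates $\beta_j$ and $\alpha_j$. Let $\bm\phi(a)$ be the endpoint of the reversed input that switches from the first to the second at $s=a$.

Choose a semialgebraic lift of $\bm\phi$, and let $\bm\Xi_i(a)$ be the positive semidefinite square root of the $i$th block. All $\bm\Xi_i$ are analytic on some open subinterval of $(0,t)$. There, the entries of each column of each $\bm\Xi_i$ span a space of analytic functions of dimension at most $k$. The Wronskian of a basis of such a space is not identically zero. Choose $a_0$ at which none of these finitely many Wronskians vanishes. Then no nonzero function in any of the spaces vanishes to order $k$ at $a_0$.

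Take the linear functional on the $j$th block with
\[
\langle\bm y_j,\bm\xi_j(s)\rangle=2k(a_0-s)^{2k-1}/(\beta_j-\alpha_j).
\]
It is maximized over $\mathcal R(t)$ at $\bm\phi(a_0)$. Its maximum minus its value is an affine function $\ell\ge0$ with $\ell(\bm\phi(a))=(a-a_0)^{2k}$. By \eqref{cert}, this equals a nonnegative constant plus a sum of squares of functions from the spaces above. The constant must be zero, and each function must vanish to order $k$ at $a_0$. So all of them are zero, a contradiction. The last assertion follows by combining this bound with Theorem \ref{thm:soc}.\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:limit}}
Merge the blocks into one matrix $\bm L$. Choose a semialgebraic lift of $\bm\phi$, and let $\bm\Xi(a,h)$ be the positive semidefinite square root of $\bm L$ along it. Let $V$ be the span of the constant $1$ and the entries of $\bm\Xi$. By \eqref{cert}, each $\ell_\varepsilon\circ\bm\phi$ is a sum of squares of elements of $V$.

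By Sec. \ref{sec:puiseux}, we can choose $a_0$ and $N$ such that, for every $f\in V$, the function $f(a_0+x,h)$ has a convergent expansion in monomials $x^ih^{k/N}$, with $i\ge0$ and $k$ bounded below. Regard the elements of $V$ as germs at $(a_0,0)$. Give the monomial $x^ih^{k/N}$ the weight $i+k/N$, and call the part of least weight of a germ its initial form. Initial forms are finite sums of monomials.

A basis $f_1,\ldots,f_D$ of $V$ adapted to the filtration by weight has linearly independent initial forms $g_1,\ldots,g_D$. Let their weights be $\omega_1,\ldots,\omega_D$. For fixed $x\in\mathbb R$ and $h>0$,
\[
f_i^\varepsilon(x,h):=\varepsilon^{-\omega_i}f_i(a_0+\varepsilon x,\varepsilon h)\longrightarrow g_i(x,h).
\]
The expression under the limit in \eqref{limit} equals $(\bm f^\varepsilon)^\top\bm G_\varepsilon\bm f^\varepsilon$ for a constant matrix $\bm G_\varepsilon\succeq0$.

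Choose $D$ points at which the values of the vector $\bm g$ are linearly independent. The sum of $\bm f^\varepsilon(\bm f^\varepsilon)^\top$ over these points converges to a positive definite matrix. By \eqref{limit}, its inner product with $\bm G_\varepsilon$ stays bounded. Hence $\bm G_\varepsilon$ is bounded, and a subsequence converges to some $\bm G\succeq0$. We obtain $F=\bm g^\top\bm G\bm g$, a sum of squares of polynomials in $x$ and $h^{\pm1/N}$. The lowest powers of $h$ in a sum of real squares cannot cancel. As $F$ is a polynomial, no negative powers occur.

Finally, suppose that the lift is polynomial. Then $\bm L$ has entries in the discrete valuation ring $\mathbb R[a,h]_{(h)}$. Symmetric Gaussian elimination over this ring gives $\bm L=\bm T\bm\Lambda\bm T^\top$ with $\bm T$ invertible and $\bm\Lambda$ diagonal. Each nonzero entry of $\bm\Lambda$ is a nonnegative integer power of $h$ times a unit. For all but finitely many $a_0$, the matrices $\bm T^{\pm1}$ and these units are analytic near $(a_0,0)$, and the units do not vanish there. They are positive because $\bm L\succeq0$ for $h>0$. Thus $\bm\Xi:=\bm T\bm\Lambda^{1/2}$ is analytic in $(a,h^{1/2})$, and the argument above applies with $N=2$.\hfill$\blacksquare$

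\subsection{Proof of Proposition \ref{prop:nonsos}}
Suppose that $F_*=\|\sum_\nu\bm k_\nu(x)h^\nu\|_2^2$, where the $\bm k_\nu$ are vector polynomials and $\nu$ ranges over finitely many nonnegative rationals. Give $x$ the weight $1$ and $h$ the weight $3$. The largest weight in $F_*$ is $6$, and the terms of largest weight in a sum of squares cannot cancel. So every nonzero $\bm k_\nu$ satisfies
\begin{align}
\deg\bm k_\nu+3\nu\le3.
\label{degree}
\end{align}
In particular, $\bm k_1$ is constant.

At each of the three roots of $C$ we have $F_*=O(h)$ as $h\downarrow0$. Hence $\bm k_\nu$ vanishes at these roots for $\nu<1/2$. By \eqref{degree}, $\bm k_\nu=\bm0$ for $0<\nu<1/2$, and $\bm k_0=C(x)\bm e$ for a constant vector $\bm e$. Comparing the coefficients of $h$ now gives
\begin{align}
-2x-2\langle\bm e,\bm k_1\rangle\,C(x)=\|\bm k_{1/2}(x)\|_2^2.
\label{odd}
\end{align}
The left side has degree one or three, so it takes negative values. This is a contradiction.

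For the second polynomial, the exponents $0<\nu<1/2$ are excluded by hypothesis, and $\|\bm k_0\|_2^2=(x+1)^6$ forces $\bm k_0=(x+1)^3\bm e$. We again obtain \eqref{odd}, with $(x+1)^3$ in place of $C$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:poly}}
Let $\bm\phi(a,h)$ be the endpoint for the switching times $a-h$ and $a$, where $a\in(t/2,t)$ and $0<h<t/2$. Suppose that it has a polynomial lift, and take $a_0$ from Proposition \ref{prop:limit}. With $z:=(s-a_0)/\varepsilon$, choose $\bm y$ such that
\[
\langle\bm y_1,\bm\xi_1(s)\rangle=6(z+1)^5/\varepsilon,\qquad \langle\bm y_2,\bm\xi_2(s)\rangle=2z/\varepsilon.
\]
We have $\max\{0,2z,6(z+1)^5\}=6(z+1)_+^5$. So, for small $\varepsilon$, the functional is maximized by switching from $(0,0)$ to $(1,0)$ at $z=-1$. Let $\ell_\varepsilon$ be its maximum minus its value. Then
\[
\ell_\varepsilon\big(\bm\phi(a_0+\varepsilon x,\varepsilon h)\big)=\int_{-1}^x6(z+1)^5\dd z-\int_{x-h}^x2z\dd z=(x+1)^6-2hx+h^2.
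\]
This contradicts Propositions \ref{prop:limit} and \ref{prop:nonsos}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:tube}}
The projection of $\mathcal T(t)$ onto the $j$th block is the corresponding set for a single input in $[\alpha_j,\beta_j]$. So we assume $m=1$, drop the index $j$, and put $\Delta:=\beta-\alpha$.

Let $\bm\phi(a,h)\in\mathcal R(a)$ be the state at time $a$ for the reversed input that equals $\beta$ on $[0,a-h]$ and $\alpha$ on $(a-h,a]$. This is a polynomial map. By Propositions \ref{prop:limit} and \ref{prop:nonsos}, it suffices to find an open interval $J\subset(t/2,t)$ such that $F_*$ arises as a limit \eqref{limit} at every $a_0\in J$.

\noindent\underline{Step 1: Sufficient conditions.} Define the quintic $P(z):=-(C^2)'(z)+2\beta z/\Delta$. For vectors $\bm y_\varepsilon$ converging to $\bm y_0$ as $\varepsilon\downarrow0$, and for $\varepsilon\ge0$, put
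\[
p_\varepsilon(s):=\langle\bm y_\varepsilon,e^{s\bm A}\bm b\rangle,\qquad
\delta_\varepsilon(s):=\langle\bm y_\varepsilon,e^{s\bm A}\bm A\bm x_0\rangle,\qquad
\Psi_\varepsilon(s):=\int_0^s\big(\delta_\varepsilon+\max\{\alpha p_\varepsilon,\beta p_\varepsilon\}\big).
\]
Suppose that the following hold for small $\varepsilon>0$.
\begin{itemize}
\item[(C1)] Uniformly for $|\varepsilon z|\le1$,
\[
\big|\varepsilon^{-5}p_\varepsilon(\varepsilon z)+2z/\Delta\big|+\big|\varepsilon^{-5}\delta_\varepsilon(\varepsilon z)-P(z)\big|=O\big(\varepsilon(1+|z|)^6\big).
\]
\item[(C2)] $p_\varepsilon\ge0$ on $[-a_0,0]$.
\item[(C3)] $\Psi_0(s)<0$ for all nonzero $s$ in $S:=[-a_0,t-a_0]$.
\end{itemize}
Let $\widetilde{\bm y}_\varepsilon:=e^{-a_0\bm A^\top}\bm y_\varepsilon$. By \eqref{endpoint} and (C2), the maximum of $\langle\widetilde{\bm y}_\varepsilon,\bm x-\bm\phi(a_0,0)\rangle$ over $\mathcal R(\tau)$ is $\Psi_\varepsilon(\tau-a_0)$. Hence
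\[
\ell_\varepsilon(\bm x):=\varepsilon^{-6}\Big(\max_S\Psi_\varepsilon-\langle\widetilde{\bm y}_\varepsilon,\bm x-\bm\phi(a_0,0)\rangle\Big)
\]
is nonnegative on $\mathcal T(t)$. Since $C(0)^2=36$, integrating (C1) gives, for $|\varepsilon x|\le1$,
\begin{align}
\varepsilon^{-6}\Psi_\varepsilon(\varepsilon x)=36-C(x)^2+x_+^2+O\big(\varepsilon(1+|x|)^7\big).
\label{Psi}
\end{align}

Let $\varepsilon x_\varepsilon$ maximize $\Psi_\varepsilon$ on $S$. As $\Psi_\varepsilon\to\Psi_0$ uniformly, (C3) implies $\varepsilon x_\varepsilon\to0$. The error in \eqref{Psi} at $x_\varepsilon$ is therefore $o((1+|x_\varepsilon|)^6)$. The maximum is at least $\Psi_\varepsilon(0)=0$, while the main term behaves like $-x^6$. Thus $x_\varepsilon$ is bounded. The main term has maximum $36$, attained at the roots of $C$, and so $\varepsilon^{-6}\max_S\Psi_\varepsilon\to36$.

For fixed $x$ and $h$, (C1) also gives
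\begin{align*}
\varepsilon^{-6}\big\langle\widetilde{\bm y}_\varepsilon,\bm\phi(a_0+\varepsilon x,\varepsilon h)-\bm\phi(a_0,0)\big\rangle
&=\varepsilon^{-6}\Big(\int_0^{\varepsilon x}(\delta_\varepsilon+\beta p_\varepsilon)-\Delta\int_{\varepsilon(x-h)}^{\varepsilon x}p_\varepsilon\Big)\\
&\longrightarrow36-C(x)^2+2hx-h^2.
\end{align*}
Thus \eqref{limit} holds with $F=F_*$. It remains to arrange (C1)--(C3).

\noindent\underline{Step 2: Case (a).} Here $\bm A\bm x_0=c\bm A^2\bm b$, so $\delta_\varepsilon=cp_\varepsilon''$. Let $Q$ be the polynomial with $cQ''=P$ and $Q(0)=Q'(0)=0$. Its leading term is $-z^7/(7c)$. Since $r\ge8$, we may choose $\bm y_\varepsilon$ such that
\[
p_\varepsilon(s)=-2\varepsilon^4s/\Delta+\varepsilon^7Q(s/\varepsilon).
\]
Then $\delta_\varepsilon(\varepsilon z)=\varepsilon^5P(z)$, and (C1) holds. The polynomial $Q(z)/z$ is bounded above, and
\[
p_\varepsilon(\varepsilon z)=-\varepsilon^5z\,\big(2/\Delta-\varepsilon^2Q(z)/z\big).
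\]
This gives (C2). The limits are $p_0=-s^7/(7c)$ and $\delta_0=-6s^5$. Because $\beta\ge0$, we have $\Psi_0'>0$ for all $s<0$. Also $\Psi_0'<0$ on $(0,\kappa)$ for some $0<\kappa<t/2$. So (C3) holds for every $a_0\in J:=(t-\kappa,t)$.

\noindent\underline{Step 3: Case (b).} The derivatives of $p_\varepsilon$ at zero up to order six, and those of $\delta_\varepsilon$ up to order five, are the inner products of $\bm y_\varepsilon$ with the vectors \eqref{rank}. Using a fixed linear right inverse, choose $\bm y_\varepsilon$, polynomial in $\varepsilon$, such that
\[
p_\varepsilon(s)=-2\varepsilon^4s/\Delta+s^6+O(|s|^7),\qquad \delta_\varepsilon(s)=\varepsilon^5P(s/\varepsilon)+O(s^6).
\]
The remainders are uniform for $\varepsilon\le1$ and $|s|\le1$. This gives (C1), and (C2) for all sufficiently small $t$. Since $\Psi_0'(s)=-6s^5+O(s^6)$, (C3) also holds for small $t$. We take $J=(t/2,t)$.

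Dependence of the vectors \eqref{rank} is an algebraic condition on $\bm x_0$. When $r\ge13$, it fails at $\bm x_0=\bm A^6\bm b$, so it defines a proper algebraic subset.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:state}}
Let $\bm x^*$ be the endpoint for $\bm u\equiv(-1,-1)$, and put $w_j(s):=1+u_j(t-s)\in[0,2]$. The set $\mathcal R_{\mathrm c}(t)-\bm x^*$ consists of the points $(\int_0^t\bm\xi_1w_1,\int_0^t\bm\xi_2w_2)$ for which
\begin{align}
\int_s^t(w_1-w_2)\ge0\qquad\text{for all }s\in[0,t].
\label{tails}
\end{align}
Let $\mathcal K$ be the closed conic hull of this set. If $\mathcal R_{\mathrm c}(t)$ is a spectrahedral shadow, then so is $\mathcal K$.

Let $a\in(t/2,t)$ and $0<h<t/2$. For small $\kappa>0$, the indicator functions $w_1$ of $[a,a+\kappa]$ and $w_2$ of $[a-h,a-h+\kappa]$ satisfy \eqref{tails}. Dividing by $\kappa$ and letting $\kappa\downarrow0$ shows that
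\[
\bm\phi(a,h):=\big(\bm\xi_1(a),\bm\xi_2(a-h)\big)\in\mathcal K.
\]
Take $a_0$ from Proposition \ref{prop:limit}. Fix $c>0$ so large that $P_1(z):=C(z)^2-z^2+c$ is nonnegative on $\mathbb R$, and put $P_2(z):=z^2-c$. Since $r_1\ge7$ and $r_2\ge3$, there is a linear functional $\ell_\varepsilon=\langle\bm y,\cdot\rangle$ with
\[
\langle\bm y_j,\bm\xi_j(s)\rangle=P_j\big((s-a_0)/\varepsilon\big),\qquad j=1,2.
\]
The function $\Lambda(z):=(c-\min\{z,0\}^2)_+$ is nonnegative and nondecreasing. It satisfies $P_1\ge\Lambda\ge-P_2$, because $C(z)^2\ge z_+^2$. On $\mathcal R_{\mathrm c}(t)-\bm x^*$ we therefore have
\[
\ell_\varepsilon\ge\int_0^t\Lambda\Big(\frac{s-a_0}\varepsilon\Big)\big(w_1(s)-w_2(s)\big)\dd s\ge0,
\]
where the last step uses integration by parts and \eqref{tails}. Hence $\ell_\varepsilon\ge0$ on $\mathcal K$. Finally,
\[
\ell_\varepsilon\big(\bm\phi(a_0+\varepsilon x,\varepsilon h)\big)=P_1(x)+P_2(x-h)=F_*(x,h),
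\]
which contradicts Propositions \ref{prop:limit} and \ref{prop:nonsos}.\hfill$\blacksquare$

\end{document}
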